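\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}

\title{Global Linear Convergence of an Exterior Point Method\\ for Completely Positive Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exterior point method of Zhang and Li seeks a completely positive factorization by applying a modified nonlinear conjugate gradient iteration to a penalty function. Their convergence theorem drives the gradient to zero, but does not guarantee a factorization. We hold one row of the variable fixed and replace the restart by a negative curvature step. The resulting iteration retains their conclusion. Under explicit spectral conditions on the matrix, it converges linearly to an exact nonnegative factor from every row-orthonormal starting point of the restricted model, and a polar decomposition gives an exact factor after polynomially many iterations. The conditions allow Gram vectors at angles that do not shrink with the dimension. The number of columns is linear in the order for nonsingular matrices and quadratic in the rank for low-rank matrices. For Gram matrices of noncentral Gaussian vectors, the guarantee reaches the variance at which complete positivity is lost, up to a constant factor.
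\end{abstract}

\section{Introduction}

A symmetric matrix $A$ of order $n$ is completely positive if $A=BB^T$ for an entrywise nonnegative $B$. Such a representation is a completely positive factorization (CPF), and the least possible number of columns of $B$ is the cp-rank of $A$. Many nonconvex quadratic programs can be written as linear programs over these matrices, and a CPF then recovers their solutions \cite{Burer}.

Testing complete positivity is NP-hard \cite{DG}, so polynomial bounds can be expected only on subclasses. Explicit factors are known for nonnegative diagonally dominant matrices \cite{Kay}. They are also known for a matrix of rank $r$ whose Gram vectors make angles $\phi$ with a common axis such that $\tan^2\phi\le1/(r-1)$ \cite{SX}. The moment method \cite{Nie} and the simplex-type method \cite{DSV} apply much more widely, without polynomial bounds.

Larger problems are usually treated by local iterations. These include alternating projections \cite{GD}, a difference-of-convex method \cite{CPTZ}, projected gradients \cite{BN}, and Riemannian smoothing \cite{LY}. Their theory gives convergence to stationary points, or convergence to a factor from a sufficiently close starting point. Nonglobal local minima are a real obstruction: $\min_{B\ge0}\|A-BB^T\|_F^2$ can have them already in rank two, with any prescribed number of columns \cite{RZ}.

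Zhang and Li \cite{ZL} start from a factorization $A=WW^T$ and minimize
\begin{equation}\label{eq:model}
 \frac14\|XX^T-I\|_F^2+\frac\lambda2\|(WX)_-\|_F^2,
\end{equation}
where $(\cdot)_-=\min\{\cdot,0\}$ entrywise. Their solver is a modified nonlinear conjugate gradient (NCG) method, studied further in \cite{LNZ}. Its convergence theorem \cite[Theorem 5]{ZL} says that the objective decreases and its gradient tends to zero. To obtain a CPF one must also know something about the run, for example that the objective falls below its least positive critical value, which is unknown \cite[Theorems 2 and 3]{ZL}. No rate is given, and failed runs are restarted heuristically.

In this paper we strengthen the conclusion to global linear convergence to a CPF, under hypotheses on $A$ alone. We make two changes to the method. The first row of $X$ is held constant, and the restart becomes a step along a direction of negative curvature. After a diagonal scaling, write $A=\one\one^T+R$ with $R$ positive semidefinite, and let $\rho=\max_iR_{ii}$. If $R$ is nonsingular with condition number $K$, our hypothesis is
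\begin{equation}\label{eq:intro}
 \rho\sqrt K<1,\qquad m>\frac{1+\rho}{1-\rho\sqrt K}\,(n+1),
\end{equation}
where $m$ is the number of columns. With $m=O(n)$ and fixed slack in these inequalities, the objective is below $\epsilon$ after $O(n^4\log(1/\epsilon))$ iterations from every row-orthonormal start. A second hypothesis, on principal submatrices of $R$, covers rank $r$ with $O(r^2)$ columns. To our knowledge, no such guarantee has been published for any of the local methods above.

The proof compares two estimates for the trace of $XX^T-I$. At a nonglobal stationary point this trace is negative. On the other hand, the constant first row prevents $WX$ from having many entries near or below zero. Many directions therefore leave the second term of \eqref{eq:model} unchanged, and nonnegative curvature along all of them forces the trace to be nonnegative.

Section~\ref{sec:model} gives the model and the conditions for its local and global optimum. Section~\ref{sec:alg} gives the algorithm and the main result, Theorem~\ref{thm:main}. Section~\ref{sec:dense} verifies the hypotheses for dense random factors, and Section~\ref{sec:comp} compares the results with earlier ones.

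\section{The Exterior Point Model}\label{sec:model}

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the spectral norm, $\one$ is a vector of ones, and $\preceq$ is the semidefinite order.

\subsection{The restricted optimization model}

Choose a positive vector $a$ with $A-aa^T\succeq0$. Every completely positive matrix without zero rows admits one, namely $a=A\one/\sqrt{\one^TA\one}$. Multiplying $A$ on both sides by $\diag(a)^{-1}$ only rescales the rows of its factors. We may therefore assume that
\[
 A=\one\one^T+R=WW^T,\qquad R=VV^T,\qquad W=[\one,\ V],
\]
where $V\in\R^{n\times d}$ has rank $d$. We exclude the trivial case $R=0$. If $A$ has rank $r$, then $d$ is $r-1$ or $r$. Let $v_i^T$ be the rows of $V$, so that $\rho=\max_iR_{ii}=\max_i\|v_i\|^2$.

Fix $m\ge d+1$ and let $e=\one/\sqrt m\in\R^m$. We restrict \eqref{eq:model} to
\[
 X=\begin{bmatrix}e^T\\ Z\end{bmatrix},\qquad Z=[z_1,\dots,z_m]\in\R^{d\times m}.
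\]
Sending a chosen axis to the vector of ones is also the first step of the construction in \cite{SX}. Put
\[
 S=ZZ^T-I,\qquad \bar z=Ze,\qquad N=-(WX)_-\ge0.
\]
The objective and its gradient are
\begin{equation}\label{eq:f}
 f(Z)=\frac14\|S\|^2+\frac12\|\bar z\|^2+\frac\lambda2\|N\|^2,\qquad
 G=\nabla f(Z)=SZ+\bar ze^T-\lambda V^TN.
\end{equation}
If $f(Z)=0$, then $WX$ is a nonnegative factor of $A$.

The global results assume that one of the following holds for some $\delta\in(0,1)$.
\begin{itemize}
\item[(H1)] There are a positive definite diagonal matrix $D$ and a number $K\ge1$ such that $D\preceq R\preceq KD$ and
\[
 \frac{n+1}{m}+(1+\sqrt K)\frac{\rho}{1+\rho}\le1-\delta.
\]
\item[(H2)] There are an integer $1\le s\le d$ and numbers $0<\gamma\le\Gamma$ such that every principal submatrix of $R$ of order $s$ has its eigenvalues in $[\gamma,\Gamma]$, and
\[
 \frac{d(d+3)}{2m}+3\chi\le1-\delta,\qquad\text{where }\chi=\frac{\Gamma^2d}{\gamma s}.
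\]
\end{itemize}
The inequality in (H1) holds for some $\delta$ exactly when \eqref{eq:intro} holds. In (H2), interlacing gives the same eigenvalue bounds for all smaller principal submatrices. Both hypotheses imply $\rho<1$. Complete positivity of $A$ is not assumed; it will follow.

\subsection{Conditions for local optimum}

We use the gradient through two identities.

\begin{lemma}\label{lem:first}
For every $Z$,
\begin{align}
 \langle G,Z\rangle&=\tr S+\|S\|^2+\|\bar z\|^2+\lambda\|N\|^2+\lambda\one^TNe,\label{eq:radial}\\
 Ge&=ZZ^T\bar z-\lambda V^TNe.\label{eq:mean}
\end{align}
\end{lemma}
\begin{proof}
We have $\langle SZ,Z\rangle=\tr S+\|S\|^2$ and $\langle\bar ze^T,Z\rangle=\|\bar z\|^2$. Since $VZ=WX-\one e^T$, we also have $-\langle N,VZ\rangle=\|N\|^2+\one^TNe$. This proves \eqref{eq:radial}. Multiplying the formula for $G$ by $e$ gives \eqref{eq:mean}.
\end{proof}

The function $f$ need not be twice differentiable where an entry of $WX$ vanishes. We therefore use only directions that keep every small or negative entry fixed. Moving while nearly tight constraints are frozen is a familiar device in discrepancy theory \cite{LM}. Given $\theta\in(0,1)$, let
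\begin{align*}
 T&=\{(i,j):(WX)_{ij}\le\theta/\sqrt m\},\\
 \T(Z)&=\{\Delta\in\R^{d\times m}:\ \Delta Z^T+Z\Delta^T=0,\ \Delta e=0,\ (V\Delta)_{ij}=0\text{ for }(i,j)\in T\}.
\end{align*}
Define
\[
 \zeta(Z)=\min\{t\ge0:\langle\Delta,(S+tI)\Delta\rangle\ge0\text{ on }\T(Z)\},\qquad
 \tau(Z)=\min\Big\{\zeta(Z),\frac{\theta^2}{\rho m}\Big\}.
\]
Computing $\zeta$ is a symmetric eigenvalue problem of order at most $dm$. Note that $\zeta\le\|S\|_2\le2\sqrt{f}$.

\begin{lemma}\label{lem:curv}
Suppose $\zeta>0$, and let $\Delta\in\T(Z)$ satisfy $\|\Delta\|=1$ and $\langle\Delta,S\Delta\rangle=-\zeta$. Then
\[
 f(Z+t\Delta)\le f(Z)-\zeta t^2/4\qquad\text{whenever }t^2\le\tau.
\]
In particular, every local minimizer of $f$ satisfies $G=0$ and $\zeta=0$.
\end{lemma}
\begin{proof}
The entries of $WX$ in $T$ do not move. The others move by at most $|t|\sqrt\rho\le\theta/\sqrt m$ and stay positive. Thus $N$ is unchanged. So is $\bar z$, while $S$ becomes $S+t^2\Delta\Delta^T$. The change in $f$ is
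$-\zeta t^2/2+t^4\|\Delta\Delta^T\|^2/4\le-\zeta t^2/4$.
\end{proof}

\subsection{Global optimum}

We now show that these necessary conditions suffice for a global minimum. The first step bounds the negative part of a quadratic form that is nonnegative on a large subspace. Related estimates for matrices with positive semidefinite principal submatrices appear in \cite{BDMS}. We need a version for an arbitrary subspace, and obtain it from the factorization argument of Douglas \cite{Dou}.

\begin{lemma}\label{lem:trace}
Let $E,F\succeq0$ be operators on a Euclidean space with $EF=0$. Let $P$ be an orthogonal projector such that the form $E^2-F^2$ is nonnegative on $\ker P$. If $0\le\varepsilon<1$ and
\[
 \tr(PE^2)\le\varepsilon\tr E^2,\qquad \tr(PF^2)\le\varepsilon\tr F^2,
\]
then $(1-\varepsilon)\|F\|\le\varepsilon\|E\|$.
\end{lemma}
\begin{proof}
For $x\in\ker P$ we have $\|Fx\|\le\|Ex\|$. Hence $Ex\mapsto Fx$ is a well-defined contraction on $E(\ker P)$. Extend it by zero on the orthogonal complement to an operator $C$. Then $\|C\|_2\le1$ and $F(I-P)=CE(I-P)$. Since $EF=0$,
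\[
 (1-\varepsilon)\|F\|^2\le\tr\big(F(I-P)F\big)=-\tr(CEPF)\le\|EP\|\,\|PF\|\le\varepsilon\|E\|\,\|F\|.\qedhere
\]
\end{proof}

The next proposition is the main estimate. Its second case includes a dimension count of the kind used for low-rank semidefinite programs \cite{BVB}.

\begin{proposition}\label{prop:key}
Assume (H1) or (H2), and let $\theta=\delta/20$. Suppose $S\preceq2\theta I$ and $\|\bar z\|\le\sqrt2\,\theta$. If a symmetric matrix $M$ satisfies $\langle\Delta,M\Delta\rangle\ge0$ for all $\Delta\in\T(Z)$, then
\[
 \tr M\ge\frac\delta2\|M\|.
\]
\end{proposition}
\begin{proof}
Put $q=(1-\delta/2)^2$. It suffices to write
\begin{equation}\label{eq:split}
 M=M_1-M_2,\qquad M_1,M_2\succeq0,\qquad \tr M_2\le q\tr M_1.
\end{equation}
Indeed, then $\|M\|\le(1+q)\tr M_1$ and $\tr M\ge(1-q)\tr M_1$, and $(1-q)/(1+q)\ge\delta/2$. In both cases we use
\[
 1\le\omega:=\frac{1+2\theta}{(1-(1+\sqrt2)\theta)^2}\le1+10\theta=1+\frac\delta2.
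\]
The upper bound holds at $\theta=0$ and $\theta=1/20$, and between them by convexity.

\medskip\noindent\emph{Case (H1).} Here $d=n$. Fix $i$ and regard $y_j=\sqrt m\,v_i^Tz_j$ as a random variable, with $j$ uniform. Its mean is $v_i^T\bar z\ge-\sqrt2\,\theta$, and its variance is at most $v_i^TZZ^Tv_i\le(1+2\theta)\rho$. We have $(i,j)\in T$ exactly when $y_j\le-(1-\theta)$. The one-sided Chebyshev inequality gives
\begin{equation}\label{eq:row}
 \frac1m\#\{j:(i,j)\in T\}\le\frac{\omega\rho}{1+\omega\rho}\le\frac{\omega\rho}{1+\rho}.
\end{equation}
Set $h=1-(n+1)/m$ and $\varepsilon=\omega\rho/((1+\rho)h)$. By (H1),
\[
 (1+\sqrt K)\varepsilon h\le(1+\delta/2)(h-\delta)\le h-\delta/2\le(1-\delta/2)h.
\]
Thus $\varepsilon<1$ and
\begin{equation}\label{eq:eps}
 \sqrt K\,\varepsilon\le1-\varepsilon-\delta/2\le(1-\delta/2)(1-\varepsilon).
\end{equation}

Let $U=D^{-1/2}V$, so that $I\preceq UU^T\preceq KI$. Use the spectral decomposition to write $U^{-T}MU^{-1}=E^2-F^2$ with $E,F\succeq0$ and $EF=0$. Consider the space of $n\times m$ matrices $Y$ whose rows lie in $\ker X$. It is $\R^n\otimes\ker X$, and $k=\dim\ker X\ge hm$. Within $\ker X$, let $P_i$ be the orthogonal projector with kernel
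\[
 \{y\in\ker X:\ y_j=0\text{ whenever }(i,j)\in T\}.
\]
By \eqref{eq:row}, $\rank P_i\le\varepsilon k$. Let $P$ act as $P_i$ on the $i$-th row of $Y$, for each $i$.

If $Y\in\ker P$, then $\Delta=U^{-1}Y$ satisfies $\Delta X^T=0$, and $V\Delta=D^{1/2}Y$ vanishes on $T$. Hence $\Delta\in\T(Z)$ and
$\langle Y,(E^2-F^2)Y\rangle=\langle\Delta,M\Delta\rangle\ge0$.
Moreover, for every $C\succeq0$,
\[
 \tr\big(P(C\otimes I)\big)=\sum_iC_{ii}\rank P_i\le\varepsilon k\tr C=\varepsilon\tr(C\otimes I).
\]
Lemma~\ref{lem:trace}, applied to $E\otimes I$ and $F\otimes I$, gives $(1-\varepsilon)\|F\|\le\varepsilon\|E\|$. Take $M_1=U^TE^2U$ and $M_2=U^TF^2U$. By \eqref{eq:eps},
\[
 \tr M_2\le K\|F\|^2\le q\|E\|^2\le q\tr M_1,
\]
which is \eqref{eq:split}.

\medskip\noindent\emph{Case (H2).} Let $J_j=\{i:(i,j)\in T\}$ and $\beta=\omega\Gamma d/s$, so that $\beta\le\omega\chi$. For $i\in J_j$ we have
\[
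 (1-\theta)^2\le m(v_i^Tz_j)^2.
\]
First sum this inequality over $j$ with $i$ fixed, and use $\rho\le\Gamma$. Next sum it over a subset of $J_j$ of size $\min\{|J_j|,s\}$ and then over $j$, and use $\|Z\|^2\le(1+2\theta)d$. The two results are
\begin{equation}\label{eq:counts}
 \#\{j:i\in J_j\}\le\omega\rho m\le\beta m,\qquad
 \sum_j\min\{|J_j|,s\}\le\omega\Gamma dm=\beta sm.
\end{equation}

Let $P_j$ be the orthogonal projector of $\R^d$ onto the span of $\{v_i:i\in J_j\}$. Call $j$ good if $|J_j|\le s$ and the form $M$ is nonnegative on $\ker P_j$. By \eqref{eq:counts}, at most $\beta m$ indices fail the first requirement.

At most $d(d+3)/2$ indices fail the second. Otherwise, choose $x_j\in\ker P_j$ with $x_j^TMx_j<0$ for each of them. Let $\Delta$ have columns $c_jx_j$ at these indices and zero columns elsewhere. The conditions $\Delta Z^T+Z\Delta^T=0$ and $\Delta e=0$ are $d(d+3)/2$ homogeneous linear equations in the $c_j$. A nonzero solution gives $\Delta\in\T(Z)$ with $\langle\Delta,M\Delta\rangle<0$, a contradiction.

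By (H2) and $3(\omega-1)\chi\le\delta/2$, the number $k$ of good indices therefore satisfies
\[
 k\ge m(\delta+3\chi-\omega\chi)\ge m(\delta/2+2\omega\chi).
\]
Put $\varepsilon=\omega\chi m/k$. Since $k\le m$, we get $2\varepsilon\le1-\delta/2$, and so \eqref{eq:eps} holds with $K=1$.

For good $j$, the nonzero eigenvalues of $\sum_{i\in J_j}v_iv_i^T$ are at least $\gamma$. Hence
\[
 \sum_{j\text{ good}}P_j\preceq\frac1\gamma\sum_in_iv_iv_i^T,
\]
where $n_i$ counts the good $j$ with $i\in J_j$. By \eqref{eq:counts}, the vector $(n_i/(\beta m))_i$ has entries in $[0,1]$ and sum at most $s$. It is thus a convex combination of indicator vectors of sets of size at most $s$. It follows that
\[
 \sum_{j\text{ good}}P_j\preceq\frac{\beta m\Gamma}{\gamma}I=\varepsilon kI.
\]
Write $M=E^2-F^2$ with $E,F\succeq0$ and $EF=0$. The last inequality allows us to apply Lemma~\ref{lem:trace} to $P=\bigoplus_{j\text{ good}}P_j$ and the direct sums of $k$ copies of $E$ and of $F$. Together with \eqref{eq:eps}, it gives $\|F\|^2\le q\|E\|^2$. This is \eqref{eq:split} with $M_1=E^2$ and $M_2=F^2$.
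\end{proof}

\begin{theorem}\label{thm:global}
Assume (H1) or (H2), and let $\theta=\delta/20$.
\begin{itemize}
\item[(a)] For every $\lambda>0$ and every $Z$ with $f(Z)\le\theta^2$,
\begin{equation}\label{eq:eb}
 f(Z)\le\Big(\frac{14}{\delta^2}+\frac{3m}{\lambda}\Big)\big(d\|\nabla f(Z)\|^2+d^2\zeta(Z)^2\big).
\end{equation}
\item[(b)] If $0<\lambda\le\theta^6/(d\|R\|_2)$, then every $Z$ with $\nabla f(Z)=0$ and $\zeta(Z)=0$ satisfies $f(Z)=0$. In particular, every local minimizer of $f$ gives a CPF.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The bound on $f$ gives $\|S\|\le2\theta\le0.1$ and $\|\bar z\|\le\sqrt2\,\theta$. Proposition~\ref{prop:key} with $M=S+\zeta I$ yields
\[
 \tr S\ge\frac\delta2\|S\|-\frac32d\zeta.
\]
Put $b=\sqrt d\,\|G\|+d\zeta$. Every term after $\tr S$ in \eqref{eq:radial} is nonnegative, and $\|Z\|\le\frac32\sqrt d$. Therefore
\[
 \frac\delta2\|S\|+\lambda\one^TNe\le\frac32b.
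\]
Since $N\ge0$ and $\rho<1$, we have $\|N\|\le\sqrt m\,\one^TNe$ and $\|V^TNe\|\le\one^TNe$. From \eqref{eq:mean} and $ZZ^T\succeq0.9I$ we get $0.9\|\bar z\|\le\|G\|+\frac32b\le\frac52b$. Thus
\[
 \|S\|\le\frac{3b}\delta,\qquad\|\bar z\|\le3b,\qquad\|N\|\le\frac{3\sqrt m\,b}{2\lambda}.
\]
Substitute these bounds in \eqref{eq:f} and use $b^2\le2(d\|G\|^2+d^2\zeta^2)$.

(b) As $G=0$, identity \eqref{eq:radial} gives $\lambda\|N\|^2\le-\tr(S+S^2)\le d/4$. The matrix $Y=\lambda V^TN=SZ+\bar ze^T$ therefore satisfies $\|Y\|^2\le\lambda\|R\|_2d/4\le\theta^6$. If $u$ is a unit eigenvector of $S$ with eigenvalue $\sigma>0$, then
\[
 \sigma(1+\sigma)+(u^T\bar z)^2=u^TYZ^Tu\le\theta^3\sqrt{1+\sigma}.
\]
Hence $S\preceq\theta^3I$. By \eqref{eq:mean},
\[
 \|\bar z\|^4=(\bar z^TZe)^2\le\bar z^TZZ^T\bar z=\bar z^TYe\le\theta^3\|\bar z\|,
\]
so $\|\bar z\|\le\theta$. Proposition~\ref{prop:key} now applies with $M=S$ and gives $\tr S\ge0$. All the terms in \eqref{eq:radial} must then vanish.
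\end{proof}

Part (b) is false if the first row of $X$ is free. Let $Q$ be row-orthonormal with $WQ>0$; Corollary~\ref{cor:exact} below supplies such a matrix. For all small $\lambda$, the matrix $X=-(I-\lambda W^TW)^{1/2}Q$ has $WX<0$. Near this point, \eqref{eq:model} equals $\frac14\|XX^T-I+\lambda W^TW\|^2$ plus a constant. So $X$ is a local minimizer with a positive value.

\section{Conjugate gradient algorithm with curvature steps}\label{sec:alg}

\subsection{The modified NCG}

We recall the iteration of \cite{ZL}. Fix $0<c_1<c_2<1$, $\nu>1/4$ and $\kappa>0$. Write $f_k=f(Z_k)$ and $G_k=\nabla f(Z_k)$. Given a descent direction $H_k$, an NCG step sets $Z_{k+1}=Z_k+\alpha_kH_k$, where $\alpha_k>0$ is any step length satisfying the weak Wolfe conditions
\begin{equation}\label{eq:wolfe}
 f_{k+1}\le f_k+c_1\alpha_k\langle G_k,H_k\rangle,\qquad
 \langle G_{k+1},H_k\rangle\ge c_2\langle G_k,H_k\rangle.
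\end{equation}
Such a length exists because $f$ is continuously differentiable and nonnegative. With $Y_k=G_{k+1}-G_k$, the next direction is $H_{k+1}=-G_{k+1}+\beta_kH_k$, where
\[
 \beta_k=\min\Big\{\max\{\tilde\beta_k,0\},\frac{\kappa\|G_{k+1}\|}{\|H_k\|}\Big\},\qquad
 \tilde\beta_k=\frac{\langle G_{k+1},Y_k\rangle}{\|G_k\|^2}-\frac{\nu\|Y_k\|^2\langle G_{k+1},H_k\rangle}{\|G_k\|^4}.
\]
Completing a square gives $\beta_k\langle G_{k+1},H_k\rangle\le\|G_{k+1}\|^2/(4\nu)$, so $H_{k+1}$ is a descent direction unless $G_{k+1}=0$. Also $\|H_{k+1}\|\le(1+\kappa)\|G_{k+1}\|$. These bounds give the angle condition of \cite[Lemma 4]{ZL},
\begin{equation}\label{eq:angle}
 \langle G_k,H_k\rangle\le-\mu\|G_k\|\|H_k\|,\qquad\mu=\frac{4\nu-1}{4\nu(1+\kappa)}.
\end{equation}
It also holds when $H_k=-G_k$. The standard Zoutendijk estimate takes the following form.

\begin{lemma}\label{lem:ncg}
Let $L=4+6\sqrt{f_0}+\lambda\|R\|_2$. An NCG step from a point with $f_k\le f_0$ satisfies
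\[
 f_k-f_{k+1}\ge c_1\mu\|G_k\|\,\|Z_{k+1}-Z_k\|\ge\frac{c_1(1-c_2)\mu^2}{L}\|G_k\|^2.
\]
\end{lemma}
\begin{proof}
The first inequality follows from \eqref{eq:wolfe} and \eqref{eq:angle}. Both iterates lie in the convex set $\|Z\|_2^2\le1+2\sqrt{f_0}$. On this set, $G=ZZ^TZ-Z(I-ee^T)-\lambda V^TN$ is $L$-Lipschitz. Hence
\[
 (1-c_2)\mu\|G_k\|\|H_k\|\le\langle G_{k+1}-G_k,H_k\rangle\le L\|Z_{k+1}-Z_k\|\|H_k\|,
\]
which gives the second inequality.
\end{proof}

\subsection{Modification of the restart}

Zhang and Li restart when the gradient is small compared with the objective. We use a test of the same kind, and respond to it with the step of Lemma~\ref{lem:curv}. Write $\zeta_k=\zeta(Z_k)$ and $\tau_k=\tau(Z_k)$.

\medskip
\noindent\textbf{Algorithm 1.} Given $\lambda>0$, $\eta>0$, $\theta\in(0,1)$ and $Z_0$, set $H_0=-G_0$. For $k=0,1,\dots$, do the following.
\begin{enumerate}
\item If $\|G_k\|^2<\eta f_k$, compute $\zeta_k$ and $\tau_k$. If in addition $\|G_k\|^2<\zeta_k\tau_k$, take a \emph{curvature step}: choose $\Delta$ as in Lemma~\ref{lem:curv}, and set $Z_{k+1}=Z_k+\sqrt{\tau_k}\,\Delta$ and $H_{k+1}=-G_{k+1}$.
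\item If no curvature step was taken, stop when $G_k=0$, and take an NCG step otherwise.
\end{enumerate}
If the algorithm stops, we regard the sequence as constant from then on.

\subsection{Convergence of the algorithm}

\begin{theorem}\label{thm:main}
Let $\{Z_k\}$ be generated by Algorithm 1.
\begin{itemize}
\item[(a)] For every $R$, every starting point and all parameter values, $\{f_k\}$ is nonincreasing, $\sum_k\|G_k\|^2<\infty$, and $\zeta_k\to0$.
\item[(b)] Assume (H1) or (H2), and choose
\[
 \theta=\frac\delta{20},\qquad\lambda=\frac{2\theta^2}{n},\qquad\eta=\frac{\theta^2}{m(10nd^2+m)}.
\]
Then, for every $Z_0$ with $Z_0Z_0^T=I$ and $Z_0e=0$,
\[
 f_k\le\theta^2(1-c_0\eta)^k\quad(k\ge0),\qquad c_0=\frac{c_1(1-c_2)\mu^2}{5}.
\]
The whole sequence $\{X_k\}$ converges R-linearly to a matrix $X_*$ with $WX_*\ge0$ and $A=(WX_*)(WX_*)^T$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) A curvature step decreases $f$ by at least $\zeta_k\tau_k/4\ge\|G_k\|^2/4$. By Lemma~\ref{lem:ncg}, an NCG step decreases it by at least a fixed multiple of $\|G_k\|^2$. At an NCG step, either $\zeta_k\tau_k\le\|G_k\|^2$ or
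\[
 \zeta_k\tau_k\le\zeta_k^2\le4f_k\le4\|G_k\|^2/\eta.
\]
So every step decreases $f$ by at least a fixed multiple of $\|G_k\|^2+\zeta_k\tau_k$. These quantities are summable because $f\ge0$. By the definition of $\tau_k$, it follows that $\zeta_k\to0$.

(b) At the starting point $S=0$ and $\bar z=0$. Since $N_{ij}\le|(VZ_0)_{ij}|$,
\[
 f_0\le\frac\lambda2\|VZ_0\|^2=\frac\lambda2\tr R\le\theta^2.
\]
Thus $f_k\le\theta^2$ for all $k$, and $L\le4+6\theta+2\theta^2\le5$. As $\lambda\le\delta^2$ and $m\ge2$, the coefficient in \eqref{eq:eb} is at most $10m/\lambda$. Hence
\begin{equation}\label{eq:eb2}
 f_k\le\frac{5mn}{\theta^2}\big(d\|G_k\|^2+d^2\zeta_k^2\big).
\end{equation}
If $f_k=0$, the algorithm stops at a solution. Let $f_k>0$.

Suppose first that $\|G_k\|^2\ge\eta f_k$. Then an NCG step is taken, and Lemma~\ref{lem:ncg} gives
\[
 f_k-f_{k+1}\ge c_0\eta f_k,\qquad
 \|Z_{k+1}-Z_k\|\le\frac{f_k}{c_1\mu\|G_k\|}\le\frac{\sqrt{f_k}}{c_1\mu\sqrt\eta}.
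\]

Suppose next that $\|G_k\|^2<\eta f_k$. The gradient term in \eqref{eq:eb2} then contributes at most $f_k/2$, so
\[
 \zeta_k^2\ge\frac{\theta^2f_k}{10mnd^2}\ge\eta f_k.
\]
Using $\rho<1$, $\theta\ge\sqrt{f_k}$ and $d\sqrt{10mn}\le10nd^2+m$, we also get
\[
 \zeta_k\frac{\theta^2}{\rho m}\ge\frac{\theta^3\sqrt{f_k}}{md\sqrt{10mn}}\ge\eta f_k.
\]
Therefore $\zeta_k\tau_k\ge\eta f_k>\|G_k\|^2$, and a curvature step is taken. It satisfies
\[
 f_k-f_{k+1}\ge\frac{\eta f_k}4\ge c_0\eta f_k,\qquad
 \|Z_{k+1}-Z_k\|=\sqrt{\tau_k}\le\sqrt2\,f_k^{1/4}.
\]

Both cases give the stated contraction. The step lengths are bounded by a convergent geometric sequence, so $Z_k$ converges R-linearly. By continuity, $f$ vanishes at the limit.
\end{proof}

The NCG parameters are treated as fixed in all complexity bounds. Under either hypothesis $n\le\|W\|_2^2\le2n$. For fixed $\delta$, our $\lambda$ thus has the same order as the value $2/\|W\|_2^2$ derived in \cite{ZL}.

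\subsection{Postprocessing}

In \cite{ZL}, the last iterate is replaced by its polar factor and negative entries of the resulting factor are truncated. If $V$ is enlarged slightly before the iteration, no truncation is needed and the factorization is exact.

\begin{corollary}\label{cor:exact}
Assume (H1) or (H2). Run Algorithm 1 as in Theorem~\ref{thm:main}(b), with $(1+\delta/5)V$ and $\delta/2$ in place of $V$ and $\delta$. Stop at the first $Z$ whose objective value is at most $10^{-5}\delta^4/(mn)$. This takes
\[
 O\big(\delta^{-2}m(nd^2+m)\log(mn/\delta)\big)
\]
iterations, and
\[
 B=\one e^T+V\tilde Z,\qquad\tilde Z=(ZZ^T-\bar z\bar z^T)^{-1/2}(Z-\bar ze^T),
\]
is entrywise positive with $A=BB^T$. In particular, $A$ has cp-rank at most $m$.
\end{corollary}
\begin{proof}
The enlargement multiplies $\rho$ and $\chi$ by $(1+\delta/5)^2\le1+\delta/2$ and leaves $K$ unchanged. The hypothesis therefore holds with $\delta/2$, and Theorem~\ref{thm:main} gives the iteration count. Below, $f$ and $N$ refer to the enlarged problem, for which $\lambda=\delta^2/(800n)$.

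The matrix $Z-\bar ze^T$ annihilates $e$, and its row Gram matrix is $I+S-\bar z\bar z^T$. Since $\|S-\bar z\bar z^T\|_2\le2\sqrt f+2f<1$, its polar factor $\tilde Z$ is well defined. We have $\tilde Z\tilde Z^T=I$ and $\tilde Ze=0$, so $BB^T=A$. Moreover,
\[
 \|\tilde Z-Z\|_2\le\|\bar z\|+\|S-\bar z\bar z^T\|_2\le4\sqrt f.
\]
By the definition of $N$, $(1+\delta/5)(VZ)_{ij}\ge-1/\sqrt m-\|N\|$, where $\|N\|\le40\sqrt{nf}/\delta$. Using $(1+\delta/5)^{-1}\le1-\delta/6$ and $\|v_i\|<1$, we obtain
\[
 B_{ij}\ge\frac{\delta}{6\sqrt m}-\|N\|-4\sqrt f\ge\frac{\delta}{6\sqrt m}-\frac{44\sqrt{nf}}{\delta}>0.\qedhere
\]
\end{proof}

\section{Matrices with dense random factors}\label{sec:dense}

Test matrices for CPF are commonly built from a factor with independent entries. We consider
\[
 A=\frac1pBB^T,\qquad B=\one\one^T+\sqrt v\,\Xi\in\R^{n\times p},
\]
where $v>0$ and the entries of $\Xi$ are independent copies of a subgaussian variable with mean zero and variance one. Entries uniform on $(0,1)$ correspond, after scaling, to $v=1/3$. We do not require $B\ge0$. In this section $A$ is the matrix before diagonal scaling. The vector $a$ is computed from $A$, so the algorithm needs no access to $B$.

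\subsection{Wide factors}

Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $A$, and let $u$ be a unit eigenvector for $\sigma_1$. If $\sigma_n>0$ and $a=\sqrt{\sigma_1-\sigma_2}\,u$ is positive, then $A-aa^T$ has its spectrum in $[\sigma_n,\sigma_2]$. In (H1) we may then take
\begin{equation}\label{eq:spectral}
 D=\sigma_n\diag(a)^{-2},\qquad K=\frac{\sigma_2}{\sigma_n},\qquad\rho=\max_i\frac{A_{ii}}{a_i^2}-1.
\end{equation}
For this choice, one eigendecomposition suffices to check the hypothesis.

\begin{proposition}\label{prop:wide}
Fix $v<1$. Suppose that $n\to\infty$ and
\[
 \frac pn\to y>\Big(\frac{1+v}{1-v}\Big)^2,\qquad
 \liminf\frac mn>\frac{(1+v)(\sqrt y-1)}{(1-v)\sqrt y-(1+v)},
\]
with $y$ finite. Then, with probability tending to one, the choice \eqref{eq:spectral} satisfies (H1) with a fixed $\delta>0$.
\end{proposition}
\begin{proof}
Write $A=bb^T+R_0$, where $b=B\one/p$ and $R_0=\frac vp\Xi(I-\frac1p\one\one^T)\Xi^T$. All limits below are in probability. The largest eigenvalue of $\Xi\Xi^T/p$ tends to $(1+y^{-1/2})^2$ \cite{BY}. The smallest eigenvalue of the centered sample covariance matrix $R_0/v$ tends to $(1-y^{-1/2})^2$ \cite{XZ}. By interlacing,
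\[
 \sqrt K\le\frac{\sqrt y+1}{\sqrt y-1}+o(1).
\]
Bernstein's inequality and a union bound give $b_i\to1$ and $A_{ii}\to1+v$, uniformly in $i$. Since $\|R_0\|_2=O(1)$, we have $\sigma_1=n(1+o(1))$, $\sigma_2=O(1)$ and $(b^Tu)^2=\sigma_1-O(1)$. Choose the sign of $u$ so that $b^Tu>0$. The equation $\sigma_1u=(b^Tu)b+R_0u$ then gives $a_i\to1$ uniformly. Hence $\rho\to v$. The assumptions are exactly the strict inequalities \eqref{eq:intro} at these limiting bounds.
\end{proof}

For uniform entries, the conditions are $y>4$ and $\liminf m/n>2(\sqrt y-1)/(\sqrt y-2)$. For instance, if $A$ is generated with $16n$ columns, then with probability tending to one the method finds an exact factor with $\lceil3.1n\rceil$ columns.

\subsection{Tall factors}

For $n\ge p$ the relevant quantity is $v\ell$, where $\ell=1+\log(n/p)$. The same scale occurs for the negative spherical perceptron \cite{MZZ}, which asks for one feasible vector in place of a whole factor.

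\begin{proposition}\label{prop:tall}
Let $n\ge p$. There are constants $c,C>0$, depending only on the subgaussian norm of the entries of $\Xi$, with the following properties.
\begin{itemize}
\item[(a)] Suppose $v\ell\le c$ and $\ell\le cp$. With probability at least $1-C\exp(-cp)$, the vector $a=A\one/\sqrt{\one^TA\one}$ is positive and (H2) holds with $\delta=1/4$ for all $m\ge p(p+1)$.
\item[(b)] Suppose $\Xi$ is Gaussian, $v\le1$ and $v\ell\ge C$. With probability at least $1-\exp(-p)$, the matrix $A$ is not completely positive.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app}. In the Gaussian model, no algorithm can improve the range of $v$ in (a) by more than a constant factor, however many columns it uses.

\section{Comparisons}\label{sec:comp}

\subsection{Convergence guarantees}

For the restricted model, Theorem~\ref{thm:main}(a) gives the descent and vanishing gradient of \cite[Theorem 5]{ZL}, together with a second order condition. Part (b) adds global optimality, convergence of the iterates and an explicit linear rate. For points satisfying the second order condition, the level $\delta^2/400$ replaces the unknown critical value in \cite[Theorem 2]{ZL}, and our choice of $\lambda$ places every row-orthonormal start at or below it.

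Arguments based on \L ojasiewicz inequalities also give convergence of the whole sequence \cite{AMA,CPTZ,BN}. Their limit can be any stationary point, and their rates depend on an exponent that is generally unknown. Local linear convergence results based on regular intersection \cite{CPTZ} concern a neighborhood of a solution. Theorem~\ref{thm:main}(b) needs neither regular intersection nor a nearby start.

\subsection{The class of matrices}

The angle condition of So and Xu \cite{SX} corresponds to $\rho\le1/(r-1)$. It needs no conditioning assumption and gives $r$ columns. Hypothesis (H1) instead allows a constant $\rho$ in every dimension. For example, it covers the whole ball of symmetric matrices
\[
 \big\|A-\one\one^T-\tfrac12I\big\|_2\le\tfrac1{10},
\]
with $K=3/2$, $\rho\le3/5$, $m=7(n+1)$ and $\delta=1/50$. For large $n$, none of these matrices satisfies that angle condition or is diagonally dominant. For $n\ge2$, any ball with this center and radius greater than $1/2$ contains indefinite matrices.

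The constant $1$ in $\rho\sqrt K<1$ cannot be replaced by a number greater than $2\sqrt3$. To see this, take $n=2$, $R_{11}=R_{22}=2$ and $R_{12}=-1-t$. Then $\rho\sqrt K\to2\sqrt3$ as $t\downarrow0$, while $A_{12}<0$.

\section{Conclusions}

With one row fixed and a curvature step in place of the restart, the exterior point method converges globally and linearly to a CPF under (H1) or (H2). The same estimate shows that the restricted model has no nonglobal local minima for small $\lambda$.

The global guarantee is for this modified method and these two classes. It does not cover matrices with zero entries, or the tall uniform and sparse factors tested in \cite{ZL}. The factor found need not have the least possible number of columns. Our bounds count iterations in exact arithmetic, each requiring at most one Wolfe search and one symmetric eigenvalue problem. We do not know whether $O(r)$ columns suffice for convergence under the submatrix condition in (H2), or whether a random start makes the curvature step unnecessary.

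\appendix
\section{Proof of Proposition~\ref{prop:tall}}\label{app}

\begin{proof}[Proof of (a)]
We use the following bound \cite[Theorem 5.39]{Ver}. If an $n_1\times n_2$ matrix has independent isotropic subgaussian rows, then with probability at least $1-2\exp(-c't^2)$ its singular values differ from $\sqrt{n_1}$ by at most $C'\sqrt{n_2}+t$. The constants depend only on the subgaussian norm.

Let $s=\lfloor c_*p/\ell\rfloor$ for a small constant $c_*$. If $c\le c_*$, then $s\ge1$ and $s\ge c_*p/(2\ell)$. Also
\[
 \log\binom ns\le s\big(1+\log(n/s)\big)\le c_*\big(2+\log(1/c_*)\big)p.
\]
Put $q_0=\one/\sqrt p$ and $\bar\xi=\Xi^T\one/n$, and let $\Xi_J$ consist of the rows indexed by $J$. Apply the quoted bound to $\Xi_J^T$, $\Xi_Jq_0$ and $\sqrt n\,\bar\xi$, and take a union bound over $|J|=s$. For small $c_*$, with probability at least $1-C\exp(-cp)$, we have $\|\bar\xi\|\le2\sqrt{p/n}$ and, for all such $J$,
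\[
 0.9^2I\preceq\frac1p\Xi_J\Xi_J^T\preceq1.1^2I,\qquad\|\Xi_Jq_0\|\le0.1\sqrt p.
\]

On this event, let $q=B^T\one/\|B^T\one\|$. It is the normalization of $q_0+\sqrt{v/p}\,\bar\xi$. Since $v\le c$, we have $\|q-q_0\|\le4\sqrt{v/n}\le0.05$ for small $c$. Hence $\|\Xi_Jq\|\le0.2\sqrt p$. Now $a=Bq/\sqrt p$, so
\[
 a_i=q_0^Tq+\sqrt{v/p}\,(\Xi q)_i\in[1/2,3/2].
\]
Furthermore, $A-aa^T=V_0V_0^T$ with
\[
 V_0=\frac1{\sqrt p}B(I-qq^T)=\sqrt{\frac vp}\,(\Xi-\one\bar\xi^T)(I-qq^T).
\]
The second equality holds because the mean row of $B$ is a multiple of $q^T$. The matrix $(V_0)_J/\sqrt v$ differs from $\Xi_J/\sqrt p$ in spectral norm by at most $0.2+2\sqrt{s/n}\le0.3$. Its singular values thus lie in $[0.6,1.4]$.

After scaling by $\diag(a)^{-1}$, we may take $\gamma=0.16v$ and $\Gamma=8v$. We have $s\le d\le p-1$, and so
\[
 \chi\le\frac{400vp}s\le\frac{800v\ell}{c_*}\le\frac1{12}
\]
for small $c$. Finally, $d(d+3)\le p(p+1)\le m$. This proves (H2) with $\delta=1/4$.
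\end{proof}

\begin{proof}[Proof of (b)]
Halfspaces in $\R^p$ have VC dimension $p+1$. The $\epsilon$-net theorem \cite{BEHW} therefore gives an absolute constant $C'$ with the following property. With probability at least $1-\exp(-p)$, an independent sample of size at least $C'p\epsilon^{-1}\log(2/\epsilon)$ meets every halfspace of probability at least $\epsilon$.

For $q\ne0$ and $v\le1$, the halfspace $\{\xi:\sqrt v\,\xi^Tq<-\|q\|\}$ has Gaussian measure at least $\exp(-3/v)$. If $v\ell\ge C$ with $C$ large, the rows $\xi_i^T$ of $\Xi$ meet all these halfspaces with the stated probability. On that event, every $q\ne0$ with $Bq\ge0$ satisfies $\one^Tq>\|q\|$, because $(Bq)_i=\one^Tq+\sqrt v\,\xi_i^Tq$.

Almost surely $B$ has rank $p$. Any nonnegative factor of $BB^T$ then has the form $BQ$ with $QQ^T=I_p$ \cite[Lemma 1]{ZL}. Summing over the columns $q_j$ of $Q$ gives
\[
 p=\one^TQQ^T\one=\sum_j(\one^Tq_j)^2>\sum_j\|q_j\|^2=p,
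\]
a contradiction.
\end{proof}

\end{document}
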